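# On the Optimal Trade-Off Between Length and Accuracy of Finite-Time Consensus Sequences on Rings and Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate finite-time consensus sequences give up exact averaging in return for a shorter period. Recent bounds for gradient tracking depend on such a sequence through the ratio $\tau/(1-\epsilon_\tau)$, where $\tau$ is its length and $\epsilon_\tau$ its approximation error. We study the smallest error attainable at a given length on rings and paths of $K$ agents, using symmetric, nonnegative, doubly-stochastic matrices. For every length, the optimum is the value of an explicit convex program, up to $O(K^{2/3})$ additional rounds and $O(K^{-1/3})$ additional error. On paths with $\tau/K\to x\in(\frac12,1]$, the optimal error tends to $(1-x)/(1+x)$. On rings with $K=2qL\ge6$ and $q\ge2$, we give a closed-form sequence of length $L+1$ whose accuracy no shorter sequence attains, even with signed weights. On large paths and even rings, approximation therefore improves the ratio $\tau/(1-\epsilon_\tau)$ by a factor of at most $3/2+o(1)$. On paths, a factor of $4/3-o(1)$ is attained.

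## I. Introduction

Consider $K$ agents on an undirected graph $\mathcal G$ that wish to minimize the average of their local objectives. Gradient-tracking algorithms alternate local gradient steps with multiplication by a combination matrix supported on $\mathcal G$. When these matrices cycle through a list $A_1,\dots,A_\tau$, the quality of averaging over one period is measured by

$$
\epsilon_\tau\triangleq\Big\|A_\tau\cdots A_1-\tfrac1K\mathbb 1\mathbb 1^{\mathsf T}\Big\|. \tag{1}
$$

The list is an exact finite-time consensus (FTC) sequence if $\epsilon_\tau=0$, and an approximate one otherwise.

Gradient tracking with exact sequences was analyzed in [2]. Fainman and Vlaski [1] consider approximate sequences and state a steady-state bound whose network term is of order $\tau^2/(1-\epsilon_\tau)^2$. The bounds of Alghunaim [3] for general time-varying networks involve higher powers of the same ratio. It is suggested in [1] that a shorter, inexact sequence can be preferable to an exact one, and this is illustrated on a path with numerically learned matrices. How much can be gained depends on the smallest $\epsilon_\tau$ available at each length. Finding it is a nonconvex problem in $\tau$ sparse matrices.

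The two ends of this trade-off are understood. For $\tau=1$ it is the semidefinite program of Xiao and Boyd [4], and the optimal nonnegative matrix on a path has error $\cos(\pi/K)$ [5]. At the other end, even rings admit exact sequences of length $K/2$ [6]. The perfect shuffles of Angel and Holroyd [7] yield length $K$ on every path. When $K$ is a power of two, [1] gives sequences of length $K-1$ on the path and $K/2$ on the ring.

For intermediate lengths, the usual tool is a polynomial filter in one fixed matrix [8], [9]. Its factors generally have negative entries, and it explores only commuting sequences. We know of no earlier determination of the optimum over nonnegative sequences at these lengths. Table I compares the results.

**Table I.** Approximation errors on rings and paths. Here $x$ is the limiting ratio of length to diameter as $K\to\infty$.

| Method | Graph | Length | Error | Optimality |
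|---|---|---|---|---|
| Static matrix [5] | Path | $1$ | $\cos(\pi/K)$ | Optimal |
| Exact FTC [6] | Even ring | $K/2$ | $0$ | Shortest |
| Exact FTC [1] | Path, $K=2^j$ | $K-1$ | $0$ | Shortest |
| Chebyshev filter [9], signed weights | Both | $0<x\le1$ | $1/\cosh(\pi x)$ in the limit | Suboptimal in general |
| Theorem 1 | Ring, $K=2qL\ge6$, $q\ge2$ | $L+1$ | $\big(1+L\tan\frac{2\pi}K\tan\frac\pi{2q}\big)^{-1}$ | Shortest |
| Theorem 2 | Both | Any | Value of a convex program | Up to lower-order terms |
| Theorem 3 | Path | $\frac12<x\le1$ | $\frac{1-x}{1+x}$ in the limit | Optimal in the limit |

Our contributions are the following.

- We show that the design problem on rings and paths is convex up to lower-order terms. Every feasible point of our relaxation can be rounded to a sequence in which each agent contacts at most one neighbor per round.
- We solve the problem in closed form on large paths, for lengths above half the diameter, and on rings, for a family of lengths up to about half the diameter. In both cases the lower bounds also hold for signed, nonsymmetric weights.
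- We bound the improvement that approximation can bring to the ratio $\tau/(1-\epsilon_\tau)$ on these graphs.

### A. Notation

We write $\bar A=\frac1K\mathbb 1\mathbb 1^{\mathsf T}$ and $P=A_\tau\cdots A_1$. The indicator vector of a set $S$ is $\mathbb 1_S$, and $y_+=\max(y,0)$. Intervals of agents contain only integers. Norms are Euclidean for vectors and spectral for matrices. The path and ring on $[1,K]$, with $K\ge3$, are $\mathsf P_K$ and $\mathsf R_K$. Finally, $\omega_k=2\pi k/K$.

## II. Analysis

We regard $P_{vu}$ as the probability that a token starting at agent $u$ ends the period at agent $v$.

### A. Proof Sketch

The lower bounds rest on limits to the motion of tokens. A token moves at most one edge per round, and Section II-B turns this into bounds on $\epsilon_\tau$.

Section II-C considers alternating matchings on a ring. Tokens then keep their direction until they fail to cross an edge. A one-parameter family of weights gives a product whose singular values can be computed and balanced.

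Section II-D adds a second limit: tokens traveling in the same direction queue behind one another. This gives linear inequalities on $P$, which are also nearly sufficient for routing a permutation. To realize a matrix that satisfies them, we average within short cells, route a suitable permutation, and average again. The main results are stated in Section II-E.

### B. Preliminaries

**Assumption 1 (Combination matrices).** Each $A_j$ is symmetric, nonnegative and doubly-stochastic. Its off-diagonal entries vanish outside the edges of $\mathcal G$.

This is the model of [1], with double stochasticity understood to include nonnegativity. Let $\epsilon^\star(\mathcal G,\tau)$ be the minimum of (1) under Assumption 1. It is nonincreasing in $\tau$, since identity matrices can be appended. A sequence is *one-peer* if it satisfies Assumption 1 and each agent uses at most one edge per round.

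Some lower bounds need only the following weaker condition.

**Assumption 2 (Real weights).** Each $A_j$ is a real matrix whose rows and columns sum to one. Its off-diagonal entries vanish outside the edges of $\mathcal G$.

**Lemma 1 (Distance bounds).**

(a) Under Assumption 2, if nonempty sets $S,T$ are at graph distance greater than $\tau$, then

$$
\epsilon_\tau\ge\sqrt{\frac{|S|\,|T|}{(K-|S|)(K-|T|)}}. \tag{2}
$$

(b) Under Assumption 1, $\epsilon_\tau\ge\cos(\pi\tau/K)$ on $\mathsf P_K$ for $\tau\le K$, and $\epsilon_\tau\ge\cos(2\pi\tau/K)$ on $\mathsf R_K$ for $\tau\le K/2$.

*Proof.* See Appendix A. ∎

Part (a) is a form of the separation inequality of Haemers [10]. The path case of part (b) extends the certificate of [5] from one round to many.

### C. Explicit Sequences

Let $K\ge4$ be even. Let $M_j$ be the permutation matrix on $\mathsf R_K$ that exchanges $u$ and $u+1$ for every $u\equiv j\pmod 2$. For an integer $L\ge1$ and a real number $\kappa>0$, define

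$$
A_j=\theta_jI+(1-\theta_j)M_j,\qquad
\theta_j=\begin{cases}\frac12,&j\in\{1,L+1\},\\[2pt] \frac1{j+\kappa},&2\le j\le L.\end{cases} \tag{3}
$$

The choice $\kappa=1$, $L=K/2-1$ is the exact sequence of [6]. The motion of a token is a persistent random walk, as in [11], and more specifically a coin-turning walk [12].

**Lemma 2 (Error of the explicit sequence).** The sequence (3) has

$$
\epsilon_{L+1}=\max_{1\le k<K/2}\frac{|\kappa\cos L\omega_k+\cot\omega_k\,\sin L\omega_k|}{L+\kappa}. \tag{4}
$$

In particular, every even ring has an exact one-peer sequence of length $K/2$, and every path with $m$ agents has one of length $m$.

*Proof.* See Appendix B. ∎

The two exact cases are known [6], [7]. We use the second for averaging within cells.

### D. Transport Constraints

Let $\mathcal Q(K,\tau)$ be the polytope of nonnegative doubly-stochastic matrices $Q$ such that $Q$ and $Q^{\mathsf T}$ both satisfy

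$$
\sum_{u\le a,\ v>b}Q_{vu}\le\Big\lceil\frac{\tau-(b-a)}2\Big\rceil_+,\qquad 1\le a\le b<K. \tag{5}
$$

**Lemma 3 (Necessity).** On $\mathsf P_K$, Assumption 1 implies $P\in\mathcal Q(K,\tau)$.

*Proof.* See Appendix C. ∎

For the converse, we treat both graphs by unrolling them onto $\mathbb Z$. A *periodic kernel* is a function $g\ge0$ on $\mathbb Z^2$ with unit row and column sums and $g(u+K,v+K)=g(u,v)$, which vanishes when $|u-v|$ is large. Its corner sums are

$$
F_g^+(a,b)=\sum_{u\le a,\ v>b}g(u,v),\qquad F_g^-(a,b)=\sum_{u>a,\ v\le b}g(u,v).
$$

Their difference rises by one when $a$ increases by one, and falls by one when $b$ does. Hence

$$
F_g^+(a,b)-F_g^-(a,b)=a-b+r \tag{6}
$$

for a constant $r$, which we call the *drift*. A bijection $\sigma$ of $\mathbb Z$ with $\sigma(u+K)=\sigma(u)+K$ is identified with the kernel that indicates $v=\sigma(u)$.

**Lemma 4 (Routing).** Let $K\ge5$, and let $\sigma$ be such a bijection with drift zero. Let $W\in[0,2K]$ be an integer such that $F_\sigma^+(a,b)+F_\sigma^-(a,b)\le W$ whenever both terms are positive. Then $W+6$ rounds of disjoint swaps on $\mathsf R_K$ move each token $u$ to $\sigma(u)$ modulo $K$. If $\sigma$ preserves $[1,K]$, the edge $\{K,1\}$ is not used.

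*Proof.* See Appendix C. ∎

The proof uses odd-even transposition sorting and the zero-one principle [13]. This sorting method is known to route permutations on a path almost optimally [14]. Corner sums are also the standard description of the Bruhat order [15].

### E. Main Results

**Theorem 1 (Shortest sequences on rings).** Let $K=2qL\ge6$, with integers $q\ge2$ and $L\ge1$. With $\kappa=\cot\frac{2\pi}K\cot\frac\pi{2q}$, the one-peer sequence (3) has

$$
\epsilon_{L+1}=\frac1{1+L\tan\frac{2\pi}K\tan\frac\pi{2q}}. \tag{7}
$$

Every sequence on $\mathsf R_K$ of length $\tau\le L$ that satisfies Assumption 2 has

$$
\epsilon_\tau\ge\frac1{1+2L\tan\frac\pi K\tan\frac\pi{2q}}, \tag{8}
$$

which is strictly larger than (7). Thus exactly $L+1$ rounds are needed to reach the accuracy (7).

For general lengths, define

$$
\eta(\mathsf P_K,\tau)=\min_{Q\in\mathcal Q(K,\tau)}\|Q-\bar A\|,\qquad
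\eta(\mathsf R_K,\tau)=\min_h\max_{1\le k<K}\Big|\sum_{d=-\tau}^{\tau}h_d\cos d\omega_k\Big|, \tag{9}
$$

where $h$ ranges over probability vectors with $h_{-d}=h_d$. The first problem is a semidefinite program and the second is a linear program.

**Theorem 2 (All lengths).** Let $\mathcal G=\mathsf P_K$ with $\tau\le K$, or $\mathcal G=\mathsf R_K$ with $\tau\le K/2$. Then $\epsilon^\star(\mathcal G,\tau)\ge\eta(\mathcal G,\tau)$. Conversely, let $n=\lfloor K^{1/3}\rfloor$ and $m=\lceil K/n\rceil$. If $n\ge11$, then

$$
\epsilon^\star(\mathcal G,\tau+12m+6)\le\eta(\mathcal G,\tau)+\frac3n, \tag{10}
$$

and a one-peer sequence meets this bound.

**Theorem 3 (Closed form on paths).** Every sequence on $\mathsf P_K$ that satisfies Assumption 2 has

$$
\epsilon_\tau\ge\frac{K-\tau-1}{K+\tau+1}. \tag{11}
$$

If $K/2\le\tau<K$ and $K-\tau$ is even, then $\eta(\mathsf P_K,\tau)=\frac{K-\tau}{K+\tau}$. Consequently, as $K\to\infty$ with $\tau/K\to x\in(\frac12,1]$,

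$$
\epsilon^\star(\mathsf P_K,\tau)\longrightarrow\frac{1-x}{1+x}. \tag{12}
$$

Let $\Lambda(\mathcal G)$ be the infimum of $\tau/(1-\epsilon_\tau)$ over sequences of all lengths that satisfy Assumption 1 and have $\epsilon_\tau<1$.

**Corollary 1 (Gain from approximation).** For paths,

$$
\tfrac23K-\tfrac32\le\Lambda(\mathsf P_K)\le\tfrac34K+O(K^{2/3}).
$$

For rings, $\Lambda(\mathsf R_K)\ge\frac13K-\frac34$. If $K\ge8$ is divisible by four, then also $\Lambda(\mathsf R_K)\le(\frac14+\frac1{2\pi})K+2$.

Theorem 1 is proved in Appendix B, Theorem 2 in Appendix D, and Theorem 3 and Corollary 1 in Appendix E.

## III. Examples and Discussion

The shortest exact sequence has length $K-1$ or $K$ on a path, and $K/2$ on an even ring. By Corollary 1, approximation under Assumption 1 can therefore reduce the factor $\tau^2/(1-\epsilon_\tau)^2$ of [1] by at most $9/4+o(1)$ on these graphs. Asymptotically, a reduction by $16/9$ is attained on paths. A reduction by $(2\pi/(\pi+2))^2\approx1.49$ is attained on rings whose size is divisible by four. These statements concern the factor in the bound, and make no claim about the actual mean-square deviation of the algorithm.

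The gain is visible at moderate sizes. For $K=64$ and $q=2$, formula (7) gives $17$ rounds and error $0.388$. The ratio $\tau/(1-\epsilon_\tau)$ is then $27.8$, against $32$ for the exact sequence. For $K=16$, the corresponding figures are $8.02$ and $8$, so this construction does not yet help.

Rings and paths have different optimal errors. Near half the diameter, the limit is $2/(\pi+2)\approx0.389$ on the rings of Theorem 1, while (12) approaches $1/3$. The Chebyshev filter gives $1/\cosh(\pi/2)\approx0.399$ on both graphs. Nonnegative one-peer sequences thus outperform it.

The lower bounds can also be used to assess learned sequences. The path experiment of [1] has exact length $7$, corresponding to eight agents, and reports error $0.4$ at $\tau=3$. With $S=\{1,2\}$ and $T=\{6,7,8\}$, inequality (2) gives $\epsilon_3\ge1/\sqrt5\approx0.447$. Under Assumption 2, the reported value must therefore have been rounded down, and little room remains for improving it.

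Some questions remain. Formula (12) fails for $0<x<1/3$, where Lemma 1(b) gives a larger value, and we do not know where between $1/3$ and $1/2$ it begins to hold. We also do not determine the leading constant of $\Lambda$. Finally, the construction behind Theorems 2 and 3 is asymptotic, and its overhead is too large for small networks.

## IV. Conclusion

On rings and paths, the best accuracy of a nonnegative FTC sequence of given length is described by a convex program, up to lower-order terms. We obtained closed forms on large paths above half the diameter, and shortest sequences for a family of accuracies on rings. On paths and even rings, giving up exactness improves the ratio $\tau/(1-\epsilon_\tau)$ by a factor of at most $3/2+o(1)$.

## References

[1] A. Fainman and S. Vlaski, "On the convergence of decentralized stochastic gradient-tracking with finite-time consensus," arXiv:2505.23577, 2025.

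[2] E. D. H. Nguyen, X. Jiang, B. Ying, and C. A. Uribe, "On graphs with finite-time consensus and their use in gradient tracking," arXiv:2311.01317, 2023.

[3] S. A. Alghunaim, "Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis," arXiv:2608.16271, 2026.

[4] L. Xiao and S. Boyd, "Fast linear iterations for distributed averaging," *Systems & Control Letters*, vol. 53, 2004.

[5] S. Boyd, P. Diaconis, J. Sun, and L. Xiao, "Fastest mixing Markov chain on a path," *Amer. Math. Monthly*, vol. 113, 2006.

[6] A. Falsone, K. Margellos, S. Garatti, and M. Prandini, "Finite-time distributed averaging over gossip-constrained ring networks," *IEEE Trans. Control Netw. Syst.*, vol. 5, 2018.

[7] O. Angel and A. E. Holroyd, "Perfect shuffling by lazy swaps," *Electron. Commun. Probab.*, vol. 23, 2018.

[8] E. Kokiopoulou and P. Frossard, "Polynomial filtering for fast convergence in distributed consensus," *IEEE Trans. Signal Process.*, vol. 57, 2009.

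[9] E. Montijano, J. I. Montijano, and C. Sagüés, "Chebyshev polynomials in distributed consensus applications," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[10] W. H. Haemers, "Interlacing eigenvalues and graphs," *Linear Algebra Appl.*, vol. 226–228, 1995.

[11] P. Diaconis, S. Holmes, and R. M. Neal, "Analysis of a nonreversible Markov chain sampler," *Ann. Appl. Probab.*, vol. 10, 2000.

[12] J. Engländer and S. Volkov, "Turning a coin over instead of tossing it," *J. Theoret. Probab.*, vol. 31, 2018.

[13] D. E. Knuth, *The Art of Computer Programming*, vol. 3, 2nd ed. Addison-Wesley, 1998, Sec. 5.3.4.

[14] J. Kawahara, T. Saitoh, and R. Yoshinaka, "The time complexity of permutation routing via matching, token swapping and a variant," *J. Graph Algorithms Appl.*, vol. 23, 2019.

[15] A. Björner and F. Brenti, *Combinatorics of Coxeter Groups*. Springer, 2005.

[16] A. Schrijver, *Theory of Linear and Integer Programming*. Wiley, 1986.

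## Appendix A: Distance Bounds

### A. Proof of Lemma 1(a)

The distance condition gives $\mathbb 1_T^{\mathsf T}P\mathbb 1_S=0$. Hence

$$
\mathbb 1_T^{\mathsf T}(P-\bar A)\mathbb 1_S=-|S||T|/K.
$$

The matrix $P-\bar A$ annihilates $\mathbb 1$ on both sides, so we may subtract the mean from each indicator. The centered indicator of $S$ has squared norm $|S|(K-|S|)/K$, and likewise for $T$. This gives (2). ∎

### B. Proof of Lemma 1(b)

*Ring.* Under Assumption 2, define

$$
p(\omega)=\frac1K\sum_{u,v}P_{vu}\cos\big(\omega\operatorname{dist}(u,v)\big).
$$

This is a polynomial in $\cos\omega$ of degree at most $\tau$. Its value at $\omega_k$ is the real part of the quadratic form of $P$ at the $k$-th unit Fourier vector. Therefore

$$
p(0)=1,\qquad |p(\omega_k)|\le\epsilon_\tau\quad(1\le k<K). \tag{13}
$$

If $P$ is nonnegative and $\tau\le K/2$, then $p(\omega_1)\ge\cos\tau\omega_1$, as claimed.

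*Path.* By Birkhoff's theorem [16], a nonnegative doubly-stochastic matrix is a convex combination of permutation matrices within its support. On a path, each such permutation consists of disjoint adjacent swaps. Thus $P$ is a convex combination of products of $\tau$ swap rounds.

Let $f_u=\cos(\pi(u-\frac12)/K)$. Then $f\perp\mathbb 1$, $\|f\|^2=K/2$, and

$$
(f_u-f_{u+1})^2=4\sin^2\tfrac\pi{2K}\,\sin^2\tfrac{\pi u}K.
$$

Define

$$
z_u=\frac14\Big(1-\frac{\cos(\pi(2u-1)/K)}{\cos(\pi/K)}\Big),\qquad 1\le u\le K.
$$

These numbers are nonnegative, sum to $K/4$, and satisfy $z_u+z_{u+1}=\sin^2(\pi u/K)$. The edges of a swap round $M$ are disjoint, so

$$
f^{\mathsf T}Mf=\|f\|^2-\sum_{\{u,u+1\}\in M}(f_u-f_{u+1})^2\ge\frac K2-K\sin^2\frac\pi{2K}=\|f\|^2\cos\frac\pi K.
$$

Hence $\angle(f,Mf)\le\pi/K$. Since $M$ is orthogonal, $\angle(f,My)\le\angle(f,Mf)+\angle(f,y)$ for every $y\ne0$. A product of $\tau$ swap rounds therefore turns $f$ by at most $\pi\tau/K\le\pi$. Taking convex combinations gives $f^{\mathsf T}Pf\ge\|f\|^2\cos(\pi\tau/K)$. ∎

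## Appendix B: Explicit Sequences

### A. Proof of Lemma 2

In round $j$, a token sits on an edge of $M_j$. Let $X_j$ be the midpoint of that edge, and let $\xi_j=X_{j+1}-X_j\in\{\pm1\}$. Since $\theta_1=\frac12$, the sign $\xi_1$ is uniform for either starting endpoint. For $2\le j\le L$, the token reverses direction exactly when it does not cross its edge. Thus $\xi_j=-\xi_{j-1}$ with probability $\theta_j$, independently of the past.

Put $\psi_t(\omega)=\mathbb E\,e^{\mathrm i\omega(\xi_1+\dots+\xi_t)}$. For $1\le t<L$, let

$$
\lambda_t=1-2\theta_{t+1}=\frac{t+\kappa-1}{t+\kappa+1}.
$$

Then

$$
\mathbb E[e^{\mathrm i\omega\xi_{t+1}}\mid\xi_1,\dots,\xi_t]=\cos\omega+\mathrm i\lambda_t\xi_t\sin\omega=(1+\lambda_t)\cos\omega-\lambda_te^{-\mathrm i\omega\xi_t}.
$$

It follows that $\psi_{t+1}=(1+\lambda_t)\cos\omega\,\psi_t-\lambda_t\psi_{t-1}$. The quantities $v_t=(t+\kappa)\psi_t$ therefore satisfy

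$$
v_{t+1}=2\cos\omega\,v_t-v_{t-1},\qquad v_0=\kappa,\quad v_1=(1+\kappa)\cos\omega.
$$

The solution is $v_t=\kappa\cos t\omega+\cot\omega\sin t\omega$.

Let the columns of $U_j$ be the normalized indicators of the pairs of $M_j$. The first and last rounds average within pairs, so $P=U_{L+1}BU_1^{\mathsf T}$, where $B$ is the transition matrix from $X_1$ to $X_{L+1}$. This matrix is circulant of size $K/2$, with singular values $|\psi_L(\omega_k)|$ for $0\le k<K/2$. Subtracting $\bar A$ removes the mode $k=0$, which proves (4).

For $\kappa=1$, the numerator of (4) is $|\sin((L+1)\omega_k)/\sin\omega_k|$. It vanishes when $L+1=K/2$.

For a path with $m\ge2$ agents, apply this exact sequence on $\mathsf R_{2m}$ to vectors invariant under $u\mapsto2m+1-u$. Both matchings preserve this subspace, and the edges $\{m,m+1\}$ and $\{2m,1\}$ act trivially on it. Restricting to the first $m$ coordinates gives an exact one-peer sequence on the path. ∎

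### B. Proof of Theorem 1

Put $\phi=\pi/q$, so that $L\omega_k=k\phi$. For $1\le k<K/2$,

$$
|\cot\omega_k|\le\cot\omega_1=\kappa\tan(\phi/2).
$$

Let $\vartheta\le\pi/2$ be the distance from $k\phi$ to $\pi\mathbb Z$. It is a multiple of $\phi$, so $|\vartheta-\phi/2|\ge\phi/2$. The numerator of (4) is therefore at most

$$
\kappa\cos\vartheta+\kappa\tan(\phi/2)\sin\vartheta=\kappa\,\frac{\cos(\vartheta-\phi/2)}{\cos(\phi/2)}\le\kappa.
$$

Equality holds at $k=1$. Thus $\epsilon_{L+1}=\kappa/(L+\kappa)$, which is (7).

For the lower bound, let $\kappa'=\cot(\pi/K)\cot(\phi/2)$. The right side of (8) equals $\epsilon'=\kappa'/(2L+\kappa')$. Define

$$
p^\circ(\omega)=\frac{\kappa'\cos L\omega+\cot(\omega/2)\sin L\omega}{2L+\kappa'}.
$$

The identity

$$
\cot(\omega/2)\sin L\omega=1+2\sum_{d=1}^{L-1}\cos d\omega+\cos L\omega
$$

shows that $p^\circ$ is a polynomial of degree $L$ in $\cos\omega$, with $p^\circ(0)=1$. At the $L+1$ points

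$$
\omega_1<\omega_q<\omega_{2q}<\dots<\omega_{Lq}=\pi,
$$

it takes the values $\epsilon',-\epsilon',\epsilon',\dots$.

Suppose that a sequence of length $\tau\le L$ has $\epsilon_\tau<\epsilon'$. By (13), $p^\circ-p$ alternates strictly in sign at these points. It thus has $L$ zeros in $(\omega_1,\pi)$ and another at $0$. This is impossible for a nonzero polynomial of degree at most $L$ in $\cos\omega$, which proves (8). Finally, (8) exceeds (7) because $\tan(2\pi/K)>2\tan(\pi/K)$. ∎

## Appendix C: Transport Constraints

### A. Proof of Lemma 3

As in Appendix A, it suffices to consider a product of $\tau$ swap rounds. Suppose that $N\ge1$ tokens start at positions at most $a$ and finish beyond $b$. Mark these tokens, and let $p_j(t)$ be the $j$-th largest marked position after $t$ rounds. We claim that

$$
p_j(t)\le\max\{a-j+1,\ a-2j+2+t\}.
$$

This is clear for $t=0$ and for $j=1$. For $j>1$, the position $p_j$ can increase only through a swap with an unmarked right neighbor. In that case $p_j(t+1)\le p_{j-1}(t)-1$, and the claim follows by induction on $t$.

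Since $p_N(\tau)\ge b+1>a-N+1$, we obtain $2N\le\tau+1-(b-a)$. As $N$ is an integer, this is (5). Reversing the rounds gives the inequality for the transpose. ∎

### B. Proof of Lemma 4

Place a token with destination $\sigma(u)$ at each $u\in\mathbb Z$. Let

$$
Y=\{1,3,\dots,2\lfloor K/2\rfloor-1\}+K\mathbb Z.
$$

Consecutive elements of $Y$ differ by two, except for one gap of three per period when $K$ is odd.

In round $t+1$, compare the tokens at $y+t$ and $y+t+1$ for every $y\in Y$. Swap them if the left token has the larger destination. These swaps are disjoint and $K$-periodic, so they define a round on the ring. If $\sigma$ preserves $[1,K]$, the tokens at $K$ and $K+1$ are always in order and are never swapped.

Fix $b$ and mark the tokens with destinations beyond $b$. Let $p_1(t)<p_2(t)<\cdots$ be their positions. Each $p_j(t)$ is nondecreasing in $t$. By (6),

$$
F_\sigma^+(p_j(0),b)=j,\qquad F_\sigma^-(p_j(0),b)=b+j-p_j(0).
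$$

For large $j$, we have $p_j(0)=b+j$. These positions never change, since every site to their right is marked. Hence $p_j(t)\le b+j$ for all $j$ and $t$. If $p_j(0)<b+j$, the hypothesis of the lemma gives

$$
j<W,\qquad p_j(0)\ge b+2j-W. \tag{14}
$$

Let $y_1$ be the largest element of $Y$ not exceeding $b-W-3$, and let $y_2<y_3<\cdots$ be the elements that follow it. Then $y_1\ge b-W-5$. Any $W\le2K$ consecutive gaps include at most five gaps of three. Thus $y_j\le b+2j-W$ for $j<W$.

We claim that

$$
p_j(t)\ge\min\{b+j,\ y_j+t\}. \tag{15}
$$

At $t=0$ this follows from (14). By monotonicity, the induction step needs checking only when $p_j(t)=y_j+t<b+j$. In that case, (15) for $j+1$ gives $p_{j+1}(t)\ge y_j+t+2$. The site $y_j+t+1$ is therefore unmarked, and round $t+1$ moves the token into it. This proves (15).

At $t=W+6$, we have $y_j+t\ge b+2j-1\ge b+j$. The marked tokens then occupy exactly the sites beyond $b$. This holds for every $b$, so each token is at its destination. ∎

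## Appendix D: Proof of Theorem 2

On the path, the lower bound is Lemma 3. On the ring, let $h$ be the symmetrized law of the displacement of a token whose starting point is uniform. Then $\sum_dh_d\cos d\omega_k=p(\omega_k)$, and (13) gives the lower bound. We prove (10) in four steps.

### A. Unrolling

On the path, let $Q$ be a minimizer in (9). Set $g(u,v)=Q_{vu}$ on $[1,K]^2$ and repeat this block periodically.

On the ring, let $h$ be a minimizer and set $g(u,v)=h_{v-u}$. Let $Q$ be the circulant matrix obtained by reducing $g$ modulo $K$.

In both cases $\|Q-\bar A\|=\eta(\mathcal G,\tau)$, the drift of $g$ is zero, and $g(u,v)=0$ for $|u-v|>\tau$. Moreover, for $a\le b$,

$$
F_g^+(a,b),\ F_g^-(b,a)\le\tfrac12\big(\tau+1-(b-a)\big)_+. \tag{16}
$$

On the path this follows from (5). On the ring both corner sums equal $\sum_dh_d\,(d-(b-a))_+$, and $\sum_{d>0}h_d\le\frac12$.

### B. Rounding to a Permutation

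Split $[1,K]$ into consecutive cells $C_1,\dots,C_n$ of size $\lfloor K/n\rfloor$ or $\lceil K/n\rceil$. These sizes lie between $n^2$ and $m$. Extend the cells by $C_{c+n}=C_c+K$, and put

$$
N(c,d)=\sum_{u\in C_c,\ v\in C_d}g(u,v).
$$

This vanishes for $|d-c|>n$.

The values in one period are edge weights on a bipartite multigraph with $n$ vertices on each side. The weights at each vertex sum to an integer, namely the size of its cell. Bipartite incidence matrices are totally unimodular [16], so each weight can be rounded up or down while preserving these sums. Call the rounded values $\widehat N(c,d)$, and note that zeros remain zero.

Choose a periodic bijection $\sigma$ that sends exactly $\widehat N(c,d)$ sites of $C_c$ into $C_d$. Let $\Pi_\sigma$ be its permutation matrix modulo $K$, and let $E$ be the matrix that averages within cells.

In the orthonormal basis of normalized cell indicators, all absolute row and column sums of $E(\Pi_\sigma-Q)E$ are at most $(2n+1)/n^2$. Its spectral norm obeys the same bound. Since $E\bar AE=\bar A$,

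$$
\|E\Pi_\sigma E-\bar A\|\le\|Q-\bar A\|+\frac3n. \tag{17}
$$

### C. Corner Sums of the Permutation

Fix $a\le b$. Round $a$ up to the nearest right endpoint $a'$ of a cell, and round $b$ down to the nearest right endpoint $b'$. At most $(n+1)(n+2)/2\le m$ pairs of cells contribute to the corner sum at $(a',b')$, and each has rounding error at most one. Therefore

$$
F_\sigma^+(a,b)\le F_\sigma^+(a',b')\le F_g^+(a',b')+m\le F_g^+(a,b)+3m.
$$

Also $|\sigma(u)-u|\le\tau+2m$, so $F_\sigma^+(a,b)>0$ implies $b-a\le\tau+2m$. Together with (16), this gives

$$
2F_\sigma^+(a,b)+(b-a)\le\tau+8m\qquad\text{whenever }F_\sigma^+(a,b)>0. \tag{18}
$$

Exchanging sources and destinations gives the same statement for $F_\sigma^-(b,a)$.

If $a=b$ is the right endpoint of a cell, each corner sum of $\sigma$ is within $m$ of the corresponding sum of $g$. The drift $r$ of $\sigma$ is thus an integer with $|r|\le2m$. Combining (6) with (18) and its counterpart yields

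$$
F_\sigma^+(a,b)+F_\sigma^-(a,b)\le W\triangleq\tau+10m
$$

for all $a,b$ at which both terms are positive. Since $n\ge11$, we have $W\le2K$.

### D. Assembling the Sequence

The bijection $\sigma'=\sigma-r$ has corner sums $F_{\sigma'}^\pm(a,b)=F_\sigma^\pm(a,b+r)$. It has drift zero and satisfies Lemma 4 with the same $W$. On the path, $\sigma$ preserves $[1,K]$, so $r=0$ and the routing uses only path edges.

The sequence has three phases:

1. Average within the cells, using $m$ rounds by Lemma 2.
2. Route $\sigma'$, using $\tau+10m+6$ rounds by Lemma 4.
3. Average within the cells shifted by $-r$, using $m$ rounds.

Every round is one-peer. If $D$ is the cyclic shift by $-r$, the product is

$$
(DED^{\mathsf T})(D\Pi_\sigma)E=DE\Pi_\sigma E.
$$

Since $D$ is orthogonal and $D\bar A=\bar A$, inequality (17) gives (10). ∎

## Appendix E: The Closed Form and Its Consequences

### A. Proof of Theorem 3

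Apply (2) to the first and last $s=\lfloor(K-\tau)/2\rfloor$ agents. This gives $\epsilon_\tau\ge s/(K-s)$, which implies (11). If $s\le0$, then (11) is trivial.

Now let $\tau=K-2s$ with $1\le s\le K/4$, and put

$$
\epsilon=\frac s{K-s}=\frac{K-\tau}{K+\tau}.
$$

Every matrix in $\mathcal Q(K,\tau)$ vanishes at distances greater than $\tau$. The proof of (2) therefore gives $\eta(\mathsf P_K,\tau)\ge\epsilon$. We construct a matrix that attains this value.

*The matrix.* Let $S$ and $T$ be the first and last $s$ agents, and let $V$ be the remaining $\tau$ agents. The sets $S'=S+\tau$ and $T'=T-\tau$ are disjoint subsets of $V$, because $4s\le K$.

Let $\Sigma$ have ones at $(u,u+\tau)$ and $(u+\tau,u)$ for $1\le u\le2s$, and zeros elsewhere. It exchanges $S$ with $S'$ and $T$ with $T'$, so $\|\Sigma\|=1$. Let $Z$ be the symmetric matrix with the following entries:

- $1$ on $S\times[1,\tau]$, on $T\times[2s+1,K]$, and on their transposes;
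- $(K-3s)/\tau$ on $V\times V$;
- $0$ elsewhere.

Define

$$
Q=\frac{s\Sigma+Z}{K-s}.
$$

This matrix is nonnegative, symmetric and invariant under reversal of the path. A row of $s\Sigma+Z$ indexed by $S\cup T$ sums to $s+\tau=K-s$. A row indexed by $V$ has total weight $s$ on $S$, weight $s$ on $T$, and weight $K-3s$ on $V$. Thus $Q$ is doubly-stochastic, and

$$
Q\mathbb 1_S=\epsilon(\mathbb 1-\mathbb 1_T),\qquad Q\mathbb 1_T=\epsilon(\mathbb 1-\mathbb 1_S). \tag{19}
$$

*Its spectrum.* Let $\mathcal U$ be the space of vectors that are constant on each of $S$, $T$, $S'$, $T'$ and $V\setminus(S'\cup T')$. Both $Z$ and $\Sigma$ preserve $\mathcal U$. We split $\mathbb R^K$ into three invariant subspaces.

On $\mathcal U^\perp$, the matrix $Z$ vanishes, so $Q=\epsilon\Sigma$ has norm at most $\epsilon$.

On $\operatorname{span}\{\mathbb 1,\mathbb 1_S,\mathbb 1_T\}$, relation (19) gives the eigenvalues $1$, $\epsilon$ and $-\epsilon$.

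The remaining vectors $f\in\mathcal U$ vanish on $S\cup T$ and sum to zero on $V$. Every entry of $Qf$ is then a multiple of $\sum_{v\in V}f_v$, so $Qf=0$.

Hence $\|Q-\bar A\|=\epsilon$.

*Its feasibility.* Put $\alpha=a$ and $\beta=K-b$, so that $\alpha+\beta\le K$. Let $F$ be the left side of (5). It suffices to prove

$$
F\le\tfrac12(\alpha+\beta-2s)_+.
$$

Suppose first that $\alpha,\beta\ge s$. Write $\alpha'=\alpha-s$ and $\beta'=\beta-s$. By (19),

$$
F=\epsilon(\alpha'+\beta')+\frac{K-3s}{\tau(K-s)}\,\alpha'\beta'.
$$

Since $\alpha'+\beta'\le\tau$, we have $\alpha'\beta'\le\tau(\alpha'+\beta')/4$. Therefore

$$
F\le\frac{K+s}{4(K-s)}(\alpha'+\beta')\le\frac5{12}(\alpha+\beta-2s).
$$

Suppose next that $\alpha<s$. If $\beta\le2s$, only $\Sigma$ contributes, and $F=\epsilon(\alpha+\beta-2s)_+$. If $\beta>2s$, then

$$
F=\epsilon\alpha+\frac{\alpha(\beta-2s)}{K-s}\le\epsilon(\alpha+\beta-2s).
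$$

Both bounds suffice because $\epsilon\le1/3$. The case $\beta<s$ is symmetric. Thus $Q\in\mathcal Q(K,\tau)$ and $\eta(\mathsf P_K,\tau)=\epsilon$.

*The limit.* Let $\tau/K\to x\in(\frac12,1]$. Since $\epsilon^\star=0$ for $\tau\ge K$, we may assume $\tau\le K$. With $m,n$ as in Theorem 2, take

$$
s=\Big\lceil\frac{K-\tau+12m+6}2\Big\rceil.
$$

Then $s/K\to(1-x)/2<1/4$. For large $K$, Theorem 2 applied at length $K-2s$ gives

$$
\epsilon^\star(\mathsf P_K,\tau)\le\frac s{K-s}+\frac3n\longrightarrow\frac{1-x}{1+x}.
$$

Together with (11), this proves (12). ∎

### B. Proof of Corollary 1

By convexity, $1-\cos\pi y\le\frac32y$ for $0\le y\le\frac13$.

*Path, lower bound.* If $\tau\le K/3$, Lemma 1(b) gives $\tau/(1-\epsilon_\tau)\ge2K/3$. If $\tau>K/3$, inequality (11) gives

$$
\frac\tau{1-\epsilon_\tau}\ge\frac\tau2+\frac K2-\frac K{2(\tau+1)}\ge\frac{2K}3-\frac32.
$$

*Ring, lower bound.* If $\tau\le K/6$, Lemma 1(b) gives $\tau/(1-\epsilon_\tau)\ge K/3$. If $\tau>K/6$, apply (2) to two opposite arcs of $\lfloor K/2\rfloor-\tau$ agents. This yields

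$$
1-\epsilon_\tau\le\frac{2(2\tau+1)}{K+2\tau+1},
$$

which also holds trivially when $\tau\ge\lfloor K/2\rfloor$. Hence

$$
\frac\tau{1-\epsilon_\tau}\ge\frac\tau2+\frac K4-\frac K{4(2\tau+1)}\ge\frac K3-\frac34.
$$

*Path, upper bound.* Apply Theorems 2 and 3 at length $K-2\lfloor K/4\rfloor$. The resulting sequence has length $K/2+O(K^{2/3})$ and error at most $1/3+O(K^{-1/3})$. Its ratio is at most $\frac34K+O(K^{2/3})$.

*Ring, upper bound.* Apply Theorem 1 with $q=2$ and $L=K/4$. Here $\kappa=\cot(2\pi/K)\le K/(2\pi)$, so

$$
\frac{L+1}{1-\epsilon_{L+1}}=\Big(1+\frac4K\Big)\Big(\frac K4+\kappa\Big)\le\Big(\frac14+\frac1{2\pi}\Big)K+2.
$$

This completes the proof. ∎
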